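# POLYNOMIAL TERMINATION OF A PROJECTED GRADIENT METHOD FOR STRONGLY CONVEX PROBLEMS ON ARBITRARY POLYHEDRA

Claude

*Autonomous unpublished manuscript*

This paper asks how many gradient projections and subspace minimizations are needed to solve a linearly constrained problem exactly. The objective need not be quadratic, but it is assumed to be smooth and strongly convex, with known constants and condition number $\kappa$. The main result is a deterministic algorithm that terminates in $O(m^3n^2\log^2(2mn))$ iterations on every polyhedron with $m$ constraints in $R^n$. An iteration uses at most two subspace minimizations, $O(\kappa(n+\log\kappa))$ gradient projection steps, and $m$ linear programs. The bound requires no nondegeneracy assumption and is independent of the numbers that define the constraints. If only calls to the objective are counted, then for fixed $\kappa>1$ and $m\ge 2n\ge4$ the randomized complexity of the problem is $\Theta(n\log(m/n))$. We also show that the quadratic programming algorithm of Calamai and Moré, with the active set as working set, can need exponentially many projections for all choices of step, even when $\kappa$ is close to one.

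*Key words:* Linearly constrained problems, projected gradients, active set identification, finite termination, degeneracy, complexity.

## 1. Introduction

Our subject is the cost of finding the constraints that are active at the solution of

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in R^n: s_j(x)\equiv(a_j,x)-b_j\ge0,\ j=1,\dots,m\}. \tag{1.1}$$

Once these constraints are known, (1.1) is an unconstrained problem on an affine subspace. Active set methods therefore choose a working set $W$ and carry out the *subspace minimization*

$$\min\{f(x):x\in H_W\},\qquad H_W=\{x: s_j(x)=0,\ j\in W\}. \tag{1.2}$$

The gradient projection method is a standard device for choosing $W$, since one step can alter many constraints.

Bertsekas (1976) proved that gradient projection identifies the active bounds at a nondegenerate solution. Calamai and Moré (1987) obtained this result for all polyhedra. They also alternated gradient projection with subspace minimization, and proved that this algorithm terminates for quadratic $f$ without any nondegeneracy assumption. The only bound that their argument provides is the number of working sets. They proposed the extension to general linearly constrained problems as future work.

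The quantitative results obtained since then are of three kinds. Results of the first kind depend on the solution. For example, the bound of Nutini, Schmidt and Hare (2019) grows without limit as the margin of strict complementarity shrinks. The technique of Facchinei, Fischer and Kanzow (1998) allows degeneracy, but works in a neighborhood that can be arbitrarily small.

Results of the second kind depend on the constraint matrix, as in the work of Tardos (1986) and Vavasis and Ye (1996) on linear programming. Granot and Skorin-Kapov (1990) obtained such a result for quadratic programs. Végh (2016) treated separable objectives on networks, and Cui, Li and Miao (2026) treated separable quadratics with integer constraint matrices. Closest to the present setting is the work of Fujishige, Kitahara and Végh (2023). For nonnegative least squares, they bound the number of gradient steps and subspace minimizations by a polynomial in the dimensions and in condition measures of the matrix.

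Results of the third kind depend only on $n$ and $m$. They come from randomized pivoting, as in Gärtner (1995) and Matoušek, Sharir and Welzl (1996). They need no condition number, but the bounds are subexponential rather than polynomial.

We show that a condition number for $f$ alone is enough for a polynomial bound. We assume that $\Omega$ is nonempty and that, for all $x,y\in R^n$,

$$\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|,\qquad (\nabla f(x)-\nabla f(y),x-y)\ge\kappa^{-1}\|x-y\|^2, \tag{1.3}$$

where the norm is Euclidean and $\kappa$ is known. Any strongly convex function with a Lipschitz gradient satisfies (1.3) after scaling. Our algorithm finds the solution with a number of subspace minimizations that is polynomial in $n$ and $m$, and a number of gradient projection steps that is polynomial in $n$, $m$ and $\kappa$. The normals $a_j$ may be arbitrary real vectors, and the slacks and multipliers at the solution may be zero or arbitrarily small. We know of no earlier bound of this type for nonquadratic $f$.

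We work in exact real arithmetic, with square roots. Projections and linear programs are counted as calls to subroutines, and we make no claim about their cost.

Section 2 shows that a computable residual measures the quality of a working set. Section 3 obtains a good working set from bounds on the optimal slacks. In Section 4 we prove that the exponentially many working sets exhibit only polynomially many orders of magnitude on a doubly logarithmic scale. These results are combined in Section 5, which contains the main theorem. Section 6 determines the optimal number of calls to $f$, and Section 7 gives the exponential lower bound for the algorithm of Calamai and Moré.

## 2. Error bounds

Let $x^*$ solve (1.1), and set $g^*=\nabla f(x^*)$ and $s_j^*=s_j(x^*)$. We fix multipliers with

$$g^*=\sum_j\lambda_j^*a_j,\qquad\lambda_j^*\ge0,\qquad\lambda_j^*s_j^*=0. \tag{2.1}$$

By Carathéodory's theorem we can assume that at most $n$ of them are positive. The active set at $x\in\Omega$ is $A(x)=\{j:s_j(x)=0\}$, and $\log$ is the logarithm to base 2. If $P$ is the projection into $\Omega$, we define the gradient projection step and the residual by

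$$T(y)=P(y-\nabla f(y)),\qquad\rho(y)=\kappa\|y-T(y)\|.$$

The following facts are standard. For bounds such as (b), see Pang (1987).

**Lemma 2.1.** *Let $f$ satisfy* (1.3) *and let $y\in R^n$.*

(a) *$T$ is a contraction with constant $1-1/\kappa$ and fixed point $x^*$.*

(b) $\|y-x^*\|\le\rho(y)\le2\kappa\|y-x^*\|$.

(c) *If $x=T(y)$ and $g=x-y+\nabla f(y)$, then $g$ is a nonnegative combination of the $a_j$ with $j\in A(x)$, and*
$$\|x-x^*\|^2+\|g-g^*\|^2\le\|y-x^*\|^2 .$$

**Proof.** The mapping $y\mapsto y-\nabla f(y)$ is the gradient of a convex function. By (1.3) and Theorem 2.1.5 of Nesterov (2004), it has Lipschitz constant $1-1/\kappa$. Since $P$ is nonexpansive, (a) holds, and (b) follows from the triangle inequality. The first claim in (c) is the optimality condition for the projection. The second follows from

$$\|P(z)-P(z^*)\|^2+\|(z-P(z))-(z^*-P(z^*))\|^2\le\|z-z^*\|^2 \tag{2.2}$$

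with $z=y-\nabla f(y)$ and $z^*=x^*-g^*$. □

A *working set* is any set $W$ of constraints for which $H_W$ is nonempty. Let $V_W$ be the span of $\{a_j:j\in W\}$, and define the *defect* of $W$ by

$$\delta(W)=\left(\operatorname{dist}(x^*,H_W)^2+\operatorname{dist}(g^*,V_W)^2\right)^{1/2}.$$

Thus $\delta(W)$ is the distance from $(x^*,g^*)$ to $H_W\times V_W$.

We do not insist on the exact solution $x_W$ of (1.2). A subspace minimization on $W$ may return any $y$, feasible for (1.1) or not, such that

$$y\in H_W,\qquad\operatorname{dist}(\nabla f(y),V_W)\le\frac{\rho(y)}{4\kappa^2}. \tag{2.3}$$

The point $x_W$ passes this test. If $x_W\ne x^*$, then any iteration in $H_W$ that converges to $x_W$ passes it after finitely many steps. Exact minimization is therefore needed only when $W$ already yields the solution.

**Lemma 2.2.** *If $y$ satisfies* (2.3), *then $\delta(W)/3\le\rho(y)\le6\kappa^2\delta(W)$.*

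**Proof.** Let $E=\|x_W-x^*\|$. Since $x_W\in H_W$ and $\nabla f(x_W)\in V_W$, we have $\delta(W)\le\sqrt2E$. Splitting the inner product along $V_W$ and its orthogonal complement gives

$$\kappa^{-1}E^2\le(\nabla f(x_W)-g^*,x_W-x^*)\le E\operatorname{dist}(x^*,H_W)+E\operatorname{dist}(g^*,V_W).$$

Hence $E\le\sqrt2\kappa\,\delta(W)$. Next, (1.3), (2.3) and Lemma 2.1(b) show that

$$\|y-x_W\|\le\kappa\operatorname{dist}(\nabla f(y),V_W)\le\tfrac12\|y-x^*\|.$$

Thus $2E/3\le\|y-x^*\|\le2E$, and Lemma 2.1(b) completes the proof. □

No property of the constraint normals enters this estimate.

## 3. Linear constraints—slack bounds and working sets

In this section and in Section 5 we assume that no $s_j$ vanishes identically on $\Omega$. There is no loss of generality. The constraints that do vanish can be found with $m$ linear programs, and $R^n$ can then be replaced by the affine hull of $\Omega$.

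**Definition.** *A pair $(u,r)$, with $u\in R^m$ positive and $r>0$, is valid if*

$$s_j^*\le u_j\quad\text{and}\quad\lambda_j^*u_j\le3nr^2,\qquad j=1,\dots,m. \tag{3.1}$$

A valid pair bounds each slack and each multiplier so that the product of the two bounds is of order $r^2$. We first show that an approximate solution yields a valid pair.

**Lemma 3.1.** *Let $\|y-x^*\|\le r$ with $r>0$, and define $x$ and $g$ as in Lemma* 2.1(c). *If*

$$u_j=\max\{s_j(v):v\in\Omega,\ \|v-x\|_\infty\le r,\ (g,v-x)\le r^2\}, \tag{3.2}$$

*then $(u,r)$ is valid.*

**Proof.** The feasible set $K$ of (3.2) contains a neighborhood of $x$ in $\Omega$, so $u_j>0$. Lemma 2.1(c) gives $\|x-x^*\|\le r$ and $\|g-g^*\|\le r$. The numbers $(g,x^*-x)$ and $(g^*,x-x^*)$ are nonnegative, and their sum is $(g-g^*,x^*-x)\le r^2$. Hence both are at most $r^2$. In particular $x^*\in K$, and so $s_j^*\le u_j$. For $v\in K$, (2.1) yields

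$$\lambda_j^*s_j(v)\le(g^*,v-x^*)=(g,v-x)+(g^*-g,v-x)+(g^*,x-x^*)\le(2+\sqrt n)r^2 .$$

This proves the second inequality in (3.1). □

Conversely, a valid pair yields an approximate solution. Given any positive pair $(u,r)$, scale the normals by setting $\hat a_j=(r/u_j)a_j$. Starting from the empty set, repeatedly select a vector $\hat a_j$ that is farthest from the span of those already selected, and stop when no distance exceeds one. Let $W(u,r)$ be the set of selected indices.

This is the QR factorization with column pivoting of Businger and Golub (1965), and it takes $O(mn^2)$ operations. The selected normals are linearly independent, so $W(u,r)$ is a working set. From now on we set

$$C=2^{n+5}\kappa^2 .$$

**Lemma 3.2.** *If $(u,r)$ is valid, then any $y$ returned by a subspace minimization on $W(u,r)$ satisfies $\rho(y)\le Cr$.*

**Proof.** Let $W=W(u,r)$ consist of $j_1,\dots,j_p$ in order of selection. Let $q_1,\dots,q_p$ be the orthonormal vectors of the factorization, and set $R_{ih}=(q_i,\hat a_{j_h})$. The selection rule guarantees that $R_{ii}>1$ and $|R_{ih}|\le R_{ii}$. Define $w_1,\dots,w_p$ by the triangular system

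$$\sum_{i\le h}\frac{R_{ih}}{R_{ii}}\,w_i=\frac{r\,s^*_{j_h}}{u_{j_h}},\qquad h=1,\dots,p .$$

The right sides lie in $[0,r]$, and thus $|w_h|\le2^{h-1}r$. The point $x^*-\sum_i(w_i/R_{ii})q_i$ belongs to $H_W$. Hence $\operatorname{dist}(x^*,H_W)\le2^nr$.

On the other hand, $g^*=\sum_j(\lambda_j^*u_j/r)\hat a_j$. This sum has at most $n$ nonzero coefficients, each at most $3nr$, and every $\hat a_j$ is within distance one of $V_W$. Therefore $\delta(W)\le(2^n+3n^2)r\le5\cdot2^nr$, and Lemma 2.2 gives the result. □

Applying these two lemmas in succession gains nothing. Their value is that we can guess a pair with a much smaller $r$. If the guess is valid, one subspace minimization reaches the new accuracy. If that accuracy is not reached, then some inequality in (3.1) must have failed.

## 4. Orders of magnitude

An *octave* is an interval $[2^q,2^{q+1})$ with $q$ an integer. The analysis of Newton's method by Radzik (1992) rests on a lemma of Goemans, which says that the positive combinations of a few real numbers with small integer coefficients meet few octaves. We need a nonlinear result of this kind. The proof combines Siegel's pigeonhole argument with the classical observation that rapidly growing numbers satisfy no small algebraic relation.

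**Lemma 4.1.** *Let $p,D,h$ be positive integers and let $\theta\in R^p$. Consider the integer polynomials in $p$ variables that have degree at most $D$, have coefficients whose absolute values sum to at most $2^h$, and are positive at $\theta$. As $F$ and $G$ range over these polynomials, the numbers $\log(F(\theta)/G(\theta))$ that are at least one meet at most*

$$2p\left(\lceil\log(40p^2Dh)\rceil+1\right)$$

*octaves.*

**Proof.** Set $E=5pD$ and $\Gamma=8pEh=40p^2Dh$, and assume that more octaves are met. List them in increasing order, starting with position zero. Choose a number from the octave in position $i(\lceil\log\Gamma\rceil+1)$ for $i=1,\dots,2p$. This gives $\ell_i=\log(F_i(\theta)/G_i(\theta))$ with

$$\ell_1\ge\Gamma,\qquad\ell_{i+1}\ge\Gamma\ell_i\ge E\ell_i. \tag{4.1}$$

For each of the $N=E^{2p}$ vectors $\nu\in\{0,\dots,E-1\}^{2p}$, let

$$\Phi_\nu=\prod_iF_i^{\nu_i}G_i^{E-\nu_i}.$$

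These polynomials have degree at most $2pDE$. Together they involve at most $(2pDE+1)^p\le N/2$ monomials, and their coefficients are bounded by $2^{2pEh}$.

Let $B=2N2^{2pEh}$. A combination of the $\Phi_\nu$ with weights in $\{0,\dots,B\}$ has integer coefficients in $[-B^2/2,B^2/2]$. There are $(B+1)^N$ choices of weights and at most $(B^2+1)^{N/2}$ results, so two results coincide. Subtracting them, evaluating at $\theta$, and dividing by $\prod_iG_i(\theta)^E$, we obtain

$$\sum_\nu\beta_\nu2^{(\nu,\ell)}=0, \tag{4.2}$$

where the $\beta_\nu$ are integers, not all zero, with $|\beta_\nu|\le B$.

If $\nu\ne\nu'$ and $i$ is the last position in which they differ, then (4.1) implies

$$|(\nu-\nu',\ell)|\ge\ell_i-(E-1)\sum_{k<i}\ell_k\ge\ell_i-\sum_{k<i}(\ell_{k+1}-\ell_k)=\ell_1 .$$

Moreover, $\log(NB)=1+4p\log E+2pEh\le7pEh<\ell_1$. Thus the nonzero term of (4.2) with the largest exponent exceeds all the others combined in absolute value. This contradiction proves the lemma. □

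**Theorem 4.2.** *As $W$ and $W'$ range over the working sets with positive defect, the numbers $\log(\delta(W)^2/\delta(W')^2)$ that are at least one meet $O(mn\log(2mn))$ octaves. The implied constant is absolute.*

**Proof.** The defect is unchanged if $W$ is replaced by a maximal subset with independent normals, so assume that the Gram matrix $G$ of $\{a_j:j\in W\}$ is nonsingular. Let $G^+$ be the Gram matrix of these normals together with $g^*$, and let $s=(s_j^*)_{j\in W}$. With the convention that an empty determinant is one,

$$\delta(W)^2=s^{\rm T}G^{-1}s+\frac{\det G^+}{\det G}=\frac{\det(G+ss^{\rm T})-\det G+\det G^+}{\det G}.$$

Let $\theta$ list the $p=mn+m+n$ components of $a_1,\dots,a_m$, $s^*$ and $g^*$. Each determinant is an integer polynomial in $\theta$ of degree at most $2n+2$, and the absolute values of its coefficients sum to at most $(n+1)^{2n+2}$. Hence Lemma 4.1 applies to the ratios $\delta(W)^2/\delta(W')^2$ with $D=4n+4$ and $h=O(n\log2n)$. □

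The function $f$ enters this argument only through the vectors $s^*$ and $g^*$. This is why an algebraic argument applies to an objective with no algebraic structure.

## 5. Finite termination

The algorithm maintains valid pairs $(u_k,r_k)$ and compares the current pair with a reference pair $(u_l,r_l)$. A constraint is guessed to be active if its slack bound has decreased faster than the residual. The guess is used to attempt a reduction of the residual equal to the entire reduction achieved since iteration $l$. If the attempt fails, the reference is reset and the gradient projection method chooses the working set.

The comparison resembles the Tapia indicator for interior methods; see El-Bakry, Tapia and Zhang (1994). Extrapolation from a reference iterate is also used by Natura (2026) to bound circuit diameters, in a setting where the target is known.

**Algorithm 5.1.** Obtain $y_0$ by a subspace minimization on the empty set, and let $l=0$. For $k\ge0$ set $r_k=\rho(y_k)$, stop if $r_k=0$, and otherwise proceed as follows:

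(a) Compute $u$ from (3.2) with $y=y_k$ and $r=r_k$. If $k=0$ let $u_0=u$. Otherwise let $u_{k,j}$ be the point nearest to $u_j$ in the interval
$$[\,(r_k/r_{k-1})^2u_{k-1,j},\ u_{k-1,j}\,].$$

(b) If $k>0$, let $t=r_k/r_l$ and
$$\hat u_j=\begin{cases}u_{k,j}&\text{if }u_{k,j}\ge t\,u_{l,j},\\ t^2u_{k,j}&\text{otherwise.}\end{cases}$$
Obtain $y$ by a subspace minimization on $W(\hat u,tr_k)$. If $\rho(y)\le Ctr_k$, accept this trial and set $y_{k+1}=y$.

(c) If $k=0$ or the trial is rejected, set $l=k$. Let $x$ be the result of $\lceil6\kappa\ln C\rceil+1$ gradient projection steps from $y_k$, and obtain $y_{k+1}$ by a subspace minimization on $A(x)$.

We measure the slack in the inequalities (3.1) by

$$d_j(k)=\log\frac{u_{k,j}}{s_j^*}\quad\text{if }s_j^*>0,\qquad d_j(k)=\log\frac{3nr_k^2}{\lambda_j^*u_{k,j}}\quad\text{if }\lambda_j^*>0 .$$

A constraint with $s_j^*=\lambda_j^*=0$ never violates (3.1), so it plays no role in the analysis. We also write $L(l,k)=\log(r_l/r_k)$.

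**Lemma 5.2.** *The following hold at every iteration with $r_k>0$.*

(a) *$r_{k+1}\le C^{-4}r_k$, and $r_{k+1}\le t^{4/5}r_k$ if the trial is accepted.*

(b) *Each $d_j(k)$ is nonnegative, and $d_j(k)\le d_j(k-1)$ if $k>0$.*

(c) *If the trial with reference $l$ is rejected, then there is a constraint $j$ with*

$$d_j(l)-d_j(k)\ge L(l,k),\qquad d_j(k)<2L(l,k). \tag{5.1}$$

**Proof.** In step (c) of the algorithm, the last gradient projection step starts within distance $C^{-6}r_k$ of $x^*$. Lemma 2.1(c) then gives $\delta(A(x))\le C^{-6}r_k$, and Lemma 2.2 gives $r_{k+1}\le C^{-5}r_k$. By induction, $t\le C^{-5}$ in every trial, and an accepted trial satisfies $r_{k+1}\le Ctr_k\le t^{4/5}r_k$. This proves (a).

The interval in step (a) makes both $u_{k,j}$ and $r_k^2/u_{k,j}$ nonincreasing in $k$. Hence $d_j$ is nonincreasing. Furthermore,

$$\min\{u_j,u_{k-1,j}\}\le u_{k,j}\le\max\{u_j,(r_k/r_{k-1})^2u_{k-1,j}\}.$$

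Lemma 3.1 and induction now show that $(u_k,r_k)$ is valid. This proves (b).

If the trial is rejected, then $(\hat u,tr_k)$ is not valid, by Lemma 3.2. Write $L=L(l,k)=\log(1/t)$. Assume first that $s_j^*>\hat u_j$ for some $j$. Since $(u_k,r_k)$ is valid, we must have $\hat u_j=t^2u_{k,j}$, and hence $u_{k,j}<tu_{l,j}$. These inequalities give (5.1).

The other possibility is that $\lambda_j^*\hat u_j>3nt^2r_k^2$ for some $j$. Validity of $(u_k,r_k)$ now forces $\hat u_j=u_{k,j}$, and hence $u_{k,j}\ge tu_{l,j}$. Therefore $d_j(k)<2L$ and

$$d_j(l)-d_j(k)=2L+\log(u_{k,j}/u_{l,j})\ge L .$$

Thus (5.1) holds in both cases. □

**Theorem 5.3.** *Let $\Omega$ be a nonempty polyhedron defined by $m$ constraints in $R^n$, and let $f$ satisfy* (1.3). *Then Algorithm* 5.1, *applied in the affine hull of $\Omega$, stops at $x^*$ after*

$$O(m^3n^2\log^2(2mn))$$

*iterations, where the implied constant is absolute. Each iteration uses at most two subspace minimizations, $O(\kappa(n+\log\kappa))$ gradient projection steps, $m$ linear programs* (3.2), *and $O(mn^2)$ further arithmetic operations.*

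**Proof.** The cost of an iteration is clear from the algorithm, and $r_k=0$ only if $y_k=x^*$. Every iteration with $k>0$ and $r_k>0$ makes one trial, so it is enough to count trials.

Each $y_k$ comes from a subspace minimization on some working set $W_k$. If $l<k$ and $r_k>0$, then Lemmas 2.2 and 5.2(a) give

$$\left|L(l,k)-\log\frac{\delta(W_l)}{\delta(W_k)}\right|\le\log(18\kappa^2)\le\log C\le\tfrac14L(l,k).$$

Thus $\log(\delta(W_l)^2/\delta(W_k)^2)$ lies between $\frac32L(l,k)$ and $\frac52L(l,k)$, and it exceeds one. By Theorem 4.2, all the numbers $L(l,k)$ lie in a fixed collection of $S=O(mn\log(2mn))$ octaves.

Consider the trials that share a reference $l$. By Lemma 5.2(a), each accepted trial multiplies $L(l,k)$ by at least $9/5$. An octave contains at most two of these values, so at most $2S$ trials share a reference.

The reference changes only after a rejection. Charge each rejection to a constraint that satisfies (5.1), and let $L_1,L_2,\dots$ be the values of $L(l,k)$ at the successive rejections charged to $j$. The corresponding intervals $[l,k]$ overlap at most in their endpoints. Since $d_j$ is nonnegative and nonincreasing, (5.1) implies

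$$\sum_{i>h}L_i<2L_h\quad\text{for every }h .$$

If $L_h$ is the first of these values in $[2^q,2^{q+1})$, then the later values sum to less than $4\cdot2^q$. At most three of them can lie in the same octave. Hence at most $4S$ rejections are charged to $j$.

It follows that there are at most $2S(4mS+1)$ trials, which is the stated bound. □

The active set $A(x^*)$ is obtained along with $x^*$, including the constraints with zero multipliers. Theorem 5.3 therefore gives both identification and finite termination. It needs neither the nondegeneracy required in Theorem 4.1 of Calamai and Moré (1987) nor the quadratic objective required in their Theorem 6.2. Their results, on the other hand, allow nonconvex $f$.

The dependence on $\kappa$ can be made logarithmic. Before its last projection, step (c) only needs a point within $C^{-6}r_k$ of $x^*$. Composing $T$ with the projection into the ball of radius $r_k$ about $y_k$ gives a contraction of that ball with fixed point $x^*$. The ellipsoid algorithm of Sikorski, Tsay and Woźniakowski (1993) finds the fixed point of such a contraction to relative accuracy $\varepsilon$ with a number of evaluations polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$. With this substitution, the total number of gradients and projections is polynomial in $n$, $m$ and $\log\kappa$.

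## 6. The number of calls to the objective

We now count only calls to $f$, and treat computations involving $\Omega$ alone as free. The following algorithm lists the faces of $\Omega$, so its overhead is exponential in general. Its analysis is the familiar one for finding a minimum by random sampling; compare Chan (1999).

**Algorithm 6.1.** Form a list that contains, for each nonempty face of $\Omega$, one working set $W$ such that $H_W$ is the affine hull of the face. Repeat the following steps:

(a) Choose $W$ uniformly from the list and obtain $y$ by a subspace minimization on $W$. Stop if $\rho(y)=0$.

(b) Let $r=\rho(y)/(13\kappa^2)$. Take $\lceil\kappa\ln(13\kappa^2)\rceil$ gradient projection steps from $y$, and form $(x,g)$ from the result as in Lemma 2.1(c). Delete every $W'$ for which the distance from $(x,g)$ to $H_{W'}\times V_{W'}$ exceeds $r$.

**Theorem 6.2.** *Let $f$ satisfy* (1.3), *and let $\Omega$ have $N$ nonempty faces. Then Algorithm* 6.1 *stops at $x^*$, and the expected number of iterations is at most $1+\ln N$. If $m\ge n$, this is at most $1+n\ln(3m/n)$.*

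**Proof.** By Lemma 2.1, $(x,g)$ is within distance $r$ of $(x^*,g^*)$. Hence a working set with zero defect is never deleted, and the face with $x^*$ in its relative interior provides one. Lemma 2.2 gives $r<\delta(W)/2$, so every $W'$ with $\delta(W')\ge\delta(W)$ is deleted.

Consequently, if $W$ has the $i$th smallest defect in the list, then the algorithm stops or at most $i-1$ sets remain. The harmonic numbers satisfy $h_0=0$ and $h_N=1+N^{-1}\sum_{i=1}^Nh_{i-1}$. Induction therefore bounds the expected number of iterations by $h_N\le1+\ln N$. Finally, each face is determined by at most $n$ constraints, so $N\le\sum_{i\le n}\binom mi\le(3m/n)^n$. □

For fixed $\kappa$ this order cannot be improved. A *query* specifies any affine subspace $H$, and returns the minimizer of $f$ on $H$ together with the value and gradient of $f$ there. Subspace minimizations and gradient evaluations are both queries. The proof below hides information at successively finer scales, in the manner of Nemirovsky and Yudin (1983).

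**Theorem 6.3.** *Let $\kappa>1$, $n\ge2$ and $m\ge2n$. Set $p=\lfloor n/2\rfloor$ and $K=p\lfloor\log(m/p)\rfloor$. There is a polyhedron $\Omega\subset R^n$ with at most $m$ constraints for which the following holds. Any randomized algorithm that finds $x^*$ with probability at least $\frac12$ for every $f$ satisfying* (1.3) *needs at least $(K-1)/8$ queries in the worst case.*

**Proof.** Divide $\{1,\dots,K\}$ into $p$ equal blocks, and let $\eta>0$ be small. For $\sigma\in\{0,1\}^K$, associate with each block the point of the unit circle at angle $\sum\sigma_i\eta^i$, where the sum is over that block. Let $v(\sigma)$ list these $p$ points. The convex hull $\Omega$ of the $v(\sigma)$ is a product of $p$ polygons and has at most $m$ facets. If $n$ is odd, add an unconstrained variable and give $v(\sigma)$ a final component zero.

Let $v_i=v(\sigma_1,\dots,\sigma_i,0,\dots,0)$, and let $B_i$ be the closed ball of radius $2\eta^{i+1/2}$ about $v_i$. Choose a smooth $\psi$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define $f_0(x)=\frac12\|x\|^2-2(v_0,x)$ and

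$$f_i(x)=f_{i-1}(x)-2(v_i-v_{i-1},x-v_{i-1})\,\psi\!\left(\frac{\|x-v_{i-1}\|}{\eta^{i-1/2}}\right).$$

Then $f_i$ depends only on $\sigma_1,\dots,\sigma_i$. Since $\|v_i-v_{i-1}\|\le\eta^i$, the balls are nested for small $\eta$, and $f_i-f_{i-1}$ is affine near $B_i$. The Hessian of this difference has norm $O(\sqrt\eta)$ and vanishes outside $B_{i-1}\setminus B_i$. Thus, for small $\eta$, a fixed multiple of $f_K$ satisfies (1.3). Moreover,

$$\nabla f_i(x)=x-2v_i\ \text{ on }B_i,\qquad f_K=f_i\ \text{ outside }B_i .$$

In particular, $\nabla f_K(v_K)=-v_K$. All the $v(\sigma)$ have the same norm, so $v_K$ minimizes $f_K$ on $\Omega$.

Fix a query $H$ and the bits $\sigma_1,\dots,\sigma_{i-1}$. We claim that for at least one value of $\sigma_i$, the minimizer of $f_i$ on $H$ lies outside $B_i$. Otherwise, let $x,x'$ be the two minimizers and $v,v'$ the two centers. Set $w=v-v'$ and write $x-x'=w+e$. Then $\|w\|\ge\eta^i/2$ and $\|e\|\le4\eta^{i+1/2}$. Both gradients are orthogonal to $x-x'$, and hence

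$$0=(x-x'-2w,x-x')=\|e\|^2-\|w\|^2 .$$

This is impossible for small $\eta$, which proves the claim.

Now choose $\sigma$ uniformly. At each query, reveal new bits in order until the minimizer of $f_i$ on $H$ lies outside $B_i$, or until all bits are known. The revealed bits determine the answer to the query, and the other bits remain uniform. By the claim, a query reveals at most two bits in expectation.

After $q$ queries, the probability that at least $K-1$ bits are known is thus at most $2q/(K-1)$. If two or more bits are unknown, the output is correct with probability at most $\frac14$. Hence $\frac12\le2q/(K-1)+\frac14$, and the result follows. □

Theorems 6.2 and 6.3, with Markov's inequality, show that the randomized query complexity of (1.1) is $\Theta(n\log(m/n))$ for fixed $\kappa>1$ and $m\ge2n\ge4$.

## 7. Quadratic programming

It remains to decide whether simple alternation of the two basic steps already has a polynomial bound. The following scheme includes every run of Algorithm 6.1 of Calamai and Moré (1987) in which the working set is the active set. It places no upper bound on the step.

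**Algorithm 7.1.** Given $x_k\in\Omega$, choose $x_{k+1}\in\Omega$ with $f(x_{k+1})\le f(x_k)$, subject to these rules:

(a) If $x_k$ solves (1.2) for $W=A(x_k)$, then $x_{k+1}=P(x_k-\alpha_k\nabla f(x_k))$ for some $\alpha_k>0$.

(b) Otherwise, $A(x_k)\subset A(x_{k+1})$.

We need a polygon that has exponentially many length scales but a short description. We obtain it by the reflection technique of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). Let

$$\Pi=\operatorname{conv}\{(\pm t,t^2):t=4^{-i},\ 0\le i\le2^d\}.$$

The lower boundary of $\Pi$ consists of one horizontal edge and the remaining *sloping* edges.

**Lemma 7.2.** *The polygon $\Pi$ is a linear image of a polytope with $O(d)$ variables and constraints, and each point of a sloping edge has a unique preimage.*

**Proof.** Let $q(t)=(1,t,t^2)$, and start from the cone generated by $q(1)$ and $q(1/4)$. If $t_0$ is the smallest parameter used so far, then the reflection

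$$R(z)=(z_3/t_0^2,\ z_2,\ t_0^2z_1)$$

maps $q(t)$ to a positive multiple of $q(t_0^2/t)$. It has the form $R(z)=z+\ell(z)c$ for a fixed vector $c$, where $\ell(z)=z_3/t_0^2-z_1$ is nonnegative on the current cone.

The set of points $z+\gamma c$, with $z$ in the current cone and $0\le\gamma\le\ell(z)$, is convex and is the union of the segments $[z,R(z)]$. It is therefore the convex hull of the cone and its reflection, and describing it costs one new variable and two new constraints. Apply this construction $d$ times, and then once more with $R(z)=(z_1,-z_2,z_3)$ and $\ell(z)=z_2$. Setting the first coordinate equal to one gives $\Pi$. The first $d$ steps preserve $z_2$, so all the variables are bounded.

At any stage, let $z+\gamma c$ lie on a face spanned by two consecutive generators of the same sign. Then $\ell$ does not change sign on this face, whereas $\ell(R(z))=-\ell(z)$. Hence $\gamma=0$ or $\gamma=\ell(z)$, and the sign of $\ell(z+\gamma c)$ determines $z$ and $\gamma$. The point $z$ lies on a face of the same kind in the preceding cone, so uniqueness follows by induction. □

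**Theorem 7.3.** *For every $\kappa>1$ there is a $c>0$ with the following property. For all large $d$ there are a polytope $\Omega$ with $O(d)$ variables and constraints, a strictly convex quadratic whose Hessian has condition number at most $\kappa$, and a vertex $x_0$, such that every run of Algorithm* 7.1 *takes at least $c\,2^d$ steps of type* (a) *before reaching $x^*$.*

**Proof.** Let $\Pi_1=\Pi$, and let $\Pi_2$ be its image under $(\xi,\zeta)\mapsto(2\xi,4\zeta)$. Lemma 7.2 gives a product $Z$ of two polytopes and a linear map $\pi$ of $Z$ onto $\Pi_1\times\Pi_2$. Denote the coordinates of $\Pi_i$ by $(\xi_i,\zeta_i)$, and set

$$\Omega=\{(\pi w,\varepsilon w):w\in Z\},\qquad f(x)=\zeta_1+\zeta_2+\tfrac12\|x\|^2+\theta\xi_1\xi_2 .$$

Here $\theta\in(0,\frac12]$ satisfies $(1+\theta)/(1-\theta)\le\kappa$, and $\varepsilon>0$ is small. The constants in the terms $O(\varepsilon)$ below may depend on $d$, but not on the iterate or the step. Let $Q\xi=(\xi_1+\theta\xi_2,\ \xi_2+\theta\xi_1)$ and $\tau=2\cdot4^{-2^d}$.

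Call $x\in\Omega$ *low* if both points $(\xi_i,\zeta_i)$ lie on the lower boundaries of their polygons. On a horizontal lower edge $|\xi_i|\le\tau$. On a sloping edge $|\xi_i|$ varies by a factor of four, and the slope has the sign of $\xi_i$ and magnitude between $|\xi_i|$ and $5|\xi_i|$.

Let $x_0$ be the low vertex with $\xi=(1/64,1/32)$. Then $f(x_0)\le1/400$. Since $f(x)\ge\zeta_1+\zeta_2\ge\|\xi\|^2$ on $\Omega$, all iterates satisfy $\|\xi\|\le1/20$ and $\|\zeta\|\le1/400$. Comparison with a low point having $\xi=0$ shows that $\|\xi^*\|\le2\tau$.

Consider a step of type (a) from a low point $x$ with $\|\xi\|\ge800\tau/\theta$, and let $x^+$ be the result. We prove that every $x'$ in the smallest face containing $x^+$ is low and satisfies

$$\|\xi'\|\ge\frac{\theta}{400}\|\xi\|. \tag{7.1}$$

Steps of type (b) do not leave this face. Hence (7.1) shows that at least $c\,2^d$ steps of type (a) occur before $\|\xi\|$ falls below $800\tau/\theta$, which proves the theorem.

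We first show that $|\xi_1|$ and $|\xi_2|$ differ by a factor of at least two. Assume that they do not. Then both exceed $\tau$. At a pair of vertices their ratio is an odd power of two, so one of the two points, say $(\xi_1,\zeta_1)$, is interior to a sloping edge. Let $\mu$ be its slope. By the uniqueness in Lemma 7.2, $x$ is interior to a segment of $\Omega$ that covers this edge and leaves the second factor fixed. The derivative of $f$ along this segment, with respect to $\xi_1$, is

$$\xi_1+\theta\xi_2+\mu(1+\zeta_1)+O(\varepsilon).$$

This is nonzero, because $|\theta\xi_2|\le|\xi_1|$ and $\mu$ has the sign of $\xi_1$ with $|\mu|>\tau$. The segment lies in $H_{A(x)}$, so this contradicts the condition in step (a).

It follows that $|\det(\xi,Q\xi)|=\theta|\xi_1^2-\xi_2^2|\ge\frac35\theta\|\xi\|^2$. Taking determinants of $\xi-\alpha Q\xi$ with $\xi$ and with $Q\xi$, we find that

$$\|\xi-\alpha Q\xi\|\ge\max\{\tfrac35\alpha,\tfrac25\}\,\theta\|\xi\|\ge\tfrac15(1+\alpha)\theta\|\xi\|,\qquad\alpha>0. \tag{7.2}$$

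Next, let $\mu_i$ be the slope of a lower edge through $(\xi_i,\zeta_i)$. Let $\nu$ have components $(-\mu_i,1)$ in the coordinates $(\xi_i,\zeta_i)$, and zeros elsewhere. Then $x=P(x-\alpha\nu)$. If $\alpha$ is the step and

$$\nu^+=\nabla f(x)+(x^+-x)/\alpha,$$

then (2.2) gives

$$\|\nu^+-\nu\|\le\|\nabla f(x)-\nu\|\le6.5\|\xi\|+\|\zeta\|+O(\varepsilon)\le0.4 .$$

Let $F$ be the face of $Z$ that corresponds to the smallest face containing $x^+$, and let $\bar\nu$ consist of the first four components of $\nu^+$. Since $x^+$ minimizes $(\nu^+,\cdot)$ on $\Omega$, every point of $F$ minimizes a linear function on $Z$ with gradient $\pi^{\rm T}\bar\nu+O(\varepsilon)$.

The vectors $\nu'\in R^4$ for which every point of $F$ minimizes $(\pi^{\rm T}\nu',\cdot)$ on $Z$ form a polyhedral cone, and $\bar\nu$ violates its defining inequalities by $O(\varepsilon)$. By the theorem of Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation. There are finitely many faces, so the cone contains a vector $\nu'=\bar\nu+O(\varepsilon)$.

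The $\zeta$-components of $\nu'$ lie in $[\frac12,2]$. Hence $\pi F$ is contained in a product of two lower edges. The bound on the slopes also shows that the $\xi$-components satisfy $\|\nu'_\xi\|\le10\|\xi^+\|$. Since $\xi-\alpha Q\xi=\xi^+-\alpha\nu^+_\xi$, inequality (7.2) yields

$$\|\xi^+\|\ge\frac{\theta}{50}\|\xi\|-O(\varepsilon).$$

Any point of the same product of edges has $\|\xi'\|\ge\frac14\|\xi^+\|-\tau$. For small $\varepsilon$ this is at least $\theta\|\xi\|/200-2\tau$, which implies (7.1). □

Exponential examples are known for other active set methods. De Loera, Haddock and Rademacher (2020) treat Wolfe's algorithm, and Bach, Disser, Huiberts and Mosis (2025) treat the maximization of convex functions. In Theorem 7.3 the method has exact projections and a Hessian close to the identity, so the difficulty comes entirely from the constraints.

As in the example of Allamigeon, Benchimol, Gaubert and Joswig (2018) for interior methods, the coefficients have exponentially many digits. The theorem thus rules out a polynomial bound in $n$, $m$ and $\kappa$, but not one in the length of the input.

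## 8. Concluding remarks

For a smooth strongly convex objective, polynomially many subspace minimizations, gradient projections and linear programs determine the solution on any polyhedron. Neither degeneracy nor ill-conditioning of the constraints affects the bound. Theorem 7.3 shows that this cannot be achieved by changing only the step rule in the classical algorithm.

Algorithm 5.1 is not a descent method, it evaluates $f$ outside $\Omega$, and we have not studied its behavior in finite precision. Three questions remain open:

- Can the linear programs (3.2) be replaced by projections into $\Omega$?
- Can the optimal count of Section 6 be attained with polynomial overhead?
- Can the dependence on $\kappa$ be removed altogether for nonquadratic objectives?
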